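# Finding all zeros of a polynomial with a shifted $k$-step iterative process, and the least number of starting points of a stable process

Claude

*Autonomous unpublished manuscript*

## Abstract

We add a geometrically decreasing multiple of the initial derivative to the frozen derivative of the $k$-step Newton method. For every $k$ and every complex polynomial of degree $d\ge2$ with zeros in the closed unit disc, the resulting process reaches all zeros from $2d-1$ fixed starting points. From $4d$ fixed points it approximates all zeros within $\varepsilon$ in $O(d\log(1/\varepsilon))$ iterations per point.

We then count the starting points needed by an arbitrary *stable* process, one whose convergence to a nondegenerate solution persists under small perturbations of the equation. For a continuous family of equations in Banach spaces with exactly $D$ solutions, all nondegenerate, the least number that finds all solutions is $D-1+g$, where $g$ is a Schwarz genus. For polynomials, known results on this genus show that the number is exactly $2d-1$ when $d$ is a prime power, at least $2d-\log_2(d+1)$ for every $d$, and $10$ for $d=6$. For a conservative problem discretized at $M$ nodes, with a polynomial force of degree $m\ge2$ and a complex forcing term ranging over all nondegenerate values, it is exactly $m^M+M$.

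**Keywords:** Nonlinear equations, iterative methods, frozen derivative, accessibility, Schwarz genus, conservative systems.

**Mathematics Subject Classification:** 65H04, 65H10, 65J15, 55M30.

## 1 Introduction

The nonlinear equations of mechanics often have several solutions, and one would like to compute all of them. An example is the finite difference approximation of the undamped, or conservative, problem $x''+\phi(x)=f(t)$ with prescribed boundary values. Such problems take the form $F(x)=0$, where $F:\Omega\subseteq X\to Y$ acts between Banach spaces. The usual tool is Newton's method,

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n).\tag{1}$$

Using each derivative $k$ times gives the $k$-step process

$$x_n^{(j)}=x_n^{(j-1)}-F'(x_n)^{-1}F(x_n^{(j-1)}),\qquad 1\le j\le k,\tag{2}$$

where $x_n^{(0)}=x_n$ and $x_{n+1}=x_n^{(k)}$. Its order is $k+1$ [21].

Hernández-Verón, Martínez and Teruel [9] proved a semilocal convergence theorem for (2), studied its accessibility, and applied it to conservative problems. Such a theorem can certify a given starting point. It does not say where to start, or from how many points, in order to reach every solution.

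This question has mainly been studied for Newton's method applied to a polynomial $p$ of degree $d$ with zeros in the unit disc. Hubbard, Schleicher and Sutherland [10] found about $1.11\,d\log^2d$ points from which (1) reaches all zeros of all such polynomials. A random set of $O(d(\log\log d)^2)$ points succeeds with high probability [6]. In experiments, $4d$ or $8d$ points on one circle were enough, without theoretical justification [17]. For a grid of $O(d\log^2d)$ points, Schleicher [18] proved that $d$ successful orbits together need $O(d^4\log^2d+d^3\log^2d\,|\log\varepsilon|)$ iterations in the worst case. For random zeros the bound is $O(d^2\log^4d+d\log|\log\varepsilon|)$ [4]. Path lifting finds all zeros from points selected for the given polynomial [12]. Factorization algorithms have lower arithmetic cost than the iterations considered here, but rely on tests and splittings [16].

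We study the following modification of (2):

$$x_n^{(j)}=x_n^{(j-1)}-\frac{p(x_n^{(j-1)})}{p'(x_n)+w_n},\quad 1\le j\le k,\qquad w_n=\frac{p'(x_0)}{\gamma(1+\gamma)^n},\tag{3}$$

where $\gamma>0$ does not depend on $p$. It needs no more evaluations than (2) and contains no tests. We prove that it finds all zeros, multiple ones included, from $2d-1$ equally spaced points. With $4d$ points, all orbits together need $O(d^2\log(1/\varepsilon))$ iterations in the worst case. These results concern (3), and we make no such claim for the unmodified method (1).

We also prove that, when $d$ is a prime power, no stable process of any kind can use fewer than $2d-1$ points. This follows from an exact formula for the least number of starting points, valid in Banach spaces.

Several ingredients come from earlier work. For $k=1$, (3) is pseudo-transient continuation [11] with a complex time step of fixed argument. Its analysis uses the periodic domain of a zero of a polynomial vector field. Klimeš and Rousseau [13] describe this domain and its end of opening $\pi/(d-1)$ at infinity, building on work of Douady, Sentenac and Chéritat. The Schwarz genus [19] was brought into root finding by Smale [20] to count the branchings of an algorithm, and we use the estimates of it in [2, 7, 22]. Lemma 9 belongs to the circle of Lusternik–Schnirelmann covering theorems; for free actions of finite groups, compare [1].

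Section 2 contains the convergence analysis of (3). Section 3 determines the least number of starting points, and Section 4 treats conservative problems.

## 2 Convergence to all zeros

Let $\mathbb D$ be the open unit disc. For $d\ge2$, let $\mathcal P_d$ be the set of monic polynomials of degree $d$ with all zeros in $\overline{\mathbb D}$. Fix integers $k\ge1$ and $N\ge2d-1$, and put

$$\delta=1-\frac{2d-2}{N},\qquad\gamma=\frac{\delta^2}{200},\qquad R=\frac6\delta,\qquad S_N=\{Re^{2\pi il/N}:0\le l<N\}.\tag{4}$$

**Theorem 1** *For every $p\in\mathcal P_d$ and every zero $r$ of $p$, there is $x_0\in S_N$ for which (3) is well defined and has the following properties.*

*(i) $|x_n-r|\le4|w_n|^{1/(d-1)}$ for all $n\ge0$. In particular, $x_n\to r$.*

*(ii) $|p(x_n)|\le3|w_n|$ whenever $|w_n|<1$.*

*(iii) Suppose that $r$ is simple. Then $|w_n|\le|p'(x_n)|$ as soon as $|w_n|\le\frac89|p'(r)|$. For any $n$ with $|w_n|\le|p'(x_n)|$, the iterates $y_i$ of (2), started at $y_0=x_n$, satisfy $|y_i-r|\le2^{-(k+1)^i}$.*

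We prepare the proof with four lemmas. They use classical facts about univalent functions $f$ on $\mathbb D$ with $f(0)=0$ and $f'(0)=1$. By [8, Chapter 2], $f(\mathbb D)$ contains the disc $|v|<1/4$, and

$$|f''(0)|\le4,\qquad\frac{|z|}{(1+|z|)^2}\le|f(z)|\le\frac{|z|}{(1-|z|)^2},\qquad\left|\frac{zf'(z)}{f(z)}\right|\le\frac{1+|z|}{1-|z|}.\tag{5}$$

By Löwner's theorem [14], the $j$-th Taylor coefficient of $f^{-1}$ has modulus at most $\frac1{j+1}\binom{2j}{j}$. This is at most $2\cdot4^{j-2}$ for $j\ge2$, so

$$|f^{-1}(v)-v|\le3|v|^2\qquad\text{for }|v|\le1/12.\tag{6}$$

In Lemmas 2–5, $r$ is a simple zero of $p\in\mathcal P_d$. We write $a=p'(r)$ and $\nu(\zeta)=|\zeta|/(1-|\zeta|)$.

### 2.1 Location of a starting point

**Lemma 2** *There is a univalent function $\psi:\mathbb D\to\mathbb C$ such that $\psi(0)=r$, $\psi(\zeta)\to\infty$ as $\zeta\to1$, and*

$$a\zeta\psi'(\zeta)=p(\psi(\zeta)).\tag{7}$$

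**Proof:** The function

$$\Theta(z)=(z-r)\exp\int_r^z\Big(\frac a{p(s)}-\frac1{s-r}\Big)ds$$

is holomorphic near $r$, with $\Theta'(r)=1$ and $p\Theta'=a\Theta$. Its local inverse $\psi$ satisfies (7). Let $\rho$ be the radius of convergence of $\psi$ at $0$.

Suppose that $\psi(\zeta_1)=\psi(\zeta_2)$. The functions $t\mapsto\psi(e^{-t}\zeta_i)$, $t\ge0$, solve $y'=-p(y)/a$ with the same initial value, so they coincide. Taking $t$ large gives $\zeta_1=\zeta_2$. Thus $\psi$ is univalent. An entire univalent function is affine, which (7) excludes because $d\ge2$. Hence $\rho<\infty$, and $\psi$ has a singular point $\zeta^*$ with $|\zeta^*|=\rho$.

Suppose that $\psi$ were bounded along a sequence $\zeta_l\to\zeta^*$. Cauchy's existence theorem, applied to (7), would continue $\psi$ to discs of a fixed radius about the $\zeta_l$, and hence across $\zeta^*$. So $\psi\to\infty$ at $\zeta^*$. Finally, replace $\psi(\zeta)$ by $\psi(\zeta^*\zeta)$. □

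**Lemma 3** *There are $x_0\in S_N$ and $\zeta_0\in\mathbb D$ such that $x_0=\psi(\zeta_0)$ and the number $b=p'(x_0)/a$ satisfies*

$$\operatorname{Re}b\ge\frac\delta2|b|>0,\qquad\nu(\zeta_0)\le\frac2\delta|b|.$$

**Proof:** For $|z|>1$ put $T(z)=\int_z^\infty ds/p(s)$. This function is single-valued because $d\ge2$. We first show that

$$p'(z)=\frac{d\,p(z)}{z-\tilde\xi},\qquad T(z)=\frac{z-\xi}{(d-1)p(z)},\tag{8}$$

for some $\xi,\tilde\xi\in\overline{\mathbb D}$ depending on $z$.

Let $r_1,\dots,r_d$ be the zeros of $p$. The numbers $c_j=z/(z-r_j)$ lie in the disc $K=\{z/(z-s):|s|\le1\}$, which is contained in the right half-plane. Their mean $zp'(z)/(d\,p(z))$ also lies in $K$. This gives the first formula, which is Laguerre's.

Let $c=\sum_jt_jc_j\in K$, where $(t_j)$ is uniformly distributed on the standard simplex. The Hermite–Genocchi formula for $1/x$, also known as Feynman's formula, gives $\prod_j(1+sc_j)^{-1}=\mathbb E(1+sc)^{-d}$ for $s\ge0$. Integrating along the ray through $z$, we obtain

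$$p(z)T(z)=z\int_0^\infty\prod_j(1+sc_j)^{-1}ds=\frac1{d-1}\,\mathbb E\,\frac zc.$$

Every value of $z/c$ lies within distance $1$ of $z$. This proves (8).

By (8), $T$ has no zeros in $|z|>1$ and has a zero of order $d-1$ at infinity. Hence $T(1/v)=\tau(v)^{d-1}$, with $\tau$ holomorphic on $\mathbb D$, $\tau(0)=0$ and $\tau'(0)\ne0$. Moreover $v\tau'(v)/\tau(v)=1/(1-\xi v)$, so

$$0<\operatorname{Re}\frac{v\tau'(v)}{\tau(v)}\le\frac1{1-|v|}.\tag{9}$$

The left inequality shows that $\tau$ is univalent and that $\tau(\mathbb D)$ is starlike about $0$ [8, Chapter 2].

Let $H=\{\operatorname{Re}u>0\}$ and $z(u)=\psi(e^{-u})$. For small $u\in H$, the function $aT(z(u))$ has derivative $1$ by (7), and it tends to $0$ with $u$. It therefore equals $u$. So, on a small half-disc, $\tau(1/z(u))=\sigma(u)$, where $\sigma$ is a branch of $(u/a)^{1/(d-1)}$ on $H$.

The open set $\{u\in H:\sigma(u)\in\tau(\mathbb D)\}$ is connected, because $\tau(\mathbb D)$ is starlike. The identity $z(u)\,\tau^{-1}(\sigma(u))=1$ therefore holds on all of it. The image $\sigma(H)$ is a sector of opening $\pi/(d-1)$, and we have proved that

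$$|x|>1,\quad\tau(1/x)\in\sigma(H)\quad\Longrightarrow\quad aT(x)\in H,\quad x=\psi(e^{-aT(x)}).\tag{10}$$

As $x$ runs round the circle $|x|=R$, the argument of $\tau(1/x)$ makes one full turn. By (9), its angular speed is at most $R/(R-1)$. So for some $x_0\in S_N$, the angle between $\tau(1/x_0)$ and the bisector of $\sigma(H)$ is at most $\pi R/(N(R-1))$. Multiplied by $d-1$, this bound is

$$\frac\pi2\cdot\frac{1-\delta}{1-\delta/6}\le\frac\pi2\Big(1-\frac{5\delta}6\Big).$$

Thus (10) applies. With $u_0=aT(x_0)$ and $\zeta_0=e^{-u_0}$, we have $x_0=\psi(\zeta_0)$ and $|\arg u_0|\le\frac\pi2(1-\frac{5\delta}6)$. By (8),

$$bu_0=\frac d{d-1}\cdot\frac{x_0-\xi}{x_0-\tilde\xi}.$$

Hence $|bu_0|\ge5/7$ and $|\arg(bu_0)|\le2\arcsin(\delta/6)\le\pi\delta/6$. It follows that $|\arg b|\le\frac\pi2(1-\frac\delta2)$.

Since $\sin(\pi t/2)\ge t$ on $[0,1]$, we get $\operatorname{Re}b\ge\frac\delta2|b|$ and $\operatorname{Re}u_0\ge\frac{5\delta}6|u_0|\ge\frac\delta{2|b|}$. The proof ends with $\nu(\zeta_0)=(e^{\operatorname{Re}u_0}-1)^{-1}\le1/\operatorname{Re}u_0$. □

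### 2.2 Recurrence relations

For $\zeta\in\mathbb D$, the function

$$f_\zeta(s)=\frac{\psi(\zeta+(1-|\zeta|)s)-\psi(\zeta)}{(1-|\zeta|)\psi'(\zeta)}$$

is univalent and normalized. Differentiating (7) and using $|f_\zeta''(0)|\le4$ gives

$$\left|\frac{p'(\psi(\zeta))}a-1\right|=\left|\frac{\zeta\psi''(\zeta)}{\psi'(\zeta)}\right|\le4\nu(\zeta).\tag{11}$$

For $\omega>0$ define $\mathcal V(\omega)=\{\psi(\zeta):\nu(\zeta)\le\omega/16\}$. The next lemma controls every inner step of (3), near the zero and far from it.

**Lemma 4** *Let $w=aW\ne0$ and $\omega=\delta|W|/2$, and suppose that $\operatorname{Re}W\ge\omega$. If $x,y\in\mathcal V(\omega)$, then $|p'(y)+w|\ge\frac78|w|$ and*

$$x-\frac{p(x)}{p'(y)+w}\in\mathcal V\Big(\frac\omega{1+\gamma}\Big).$$

**Proof:** By (11), $(p'(y)+w)/a=W+1+e$, where $|e|\le\omega/4\le|W|/8$. Since $|W+1|\ge|W|$, the first claim follows. The number $\lambda=1/(W+1+e)$ satisfies

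$$\operatorname{Re}\frac1\lambda\ge1+\frac{3\omega}4,\qquad\frac{7\omega}4\le\frac1{|\lambda|}\le\frac9{4\delta}(1+\omega).\tag{12}$$

Write $x=\psi(\zeta)$. By (7), the new point is $\psi(\zeta)-\lambda\zeta\psi'(\zeta)$. Put $v=-\lambda\zeta/(1-|\zeta|)$, so that $|v|=|\lambda|\nu(\zeta)\le1/28$. The new point then equals $\psi(\zeta')$, where $\zeta'=\zeta+(1-|\zeta|)f_\zeta^{-1}(v)$. By (6),

$$|\zeta'|\le|\zeta|\big(|1-\lambda|+3|\lambda|^2\nu(\zeta)\big).$$

The identity $|1-\lambda|^2=1-|\lambda|^2(2\operatorname{Re}\lambda^{-1}-1)$ and (12) give $|1-\lambda|\le1-|\lambda|^2(\frac12+\frac{3\omega}4)$. Therefore

$$|\zeta'|\le|\zeta|\Big(1-\frac{|\lambda|^2(1+\omega)}2\Big)\le(1-\eta)|\zeta|,\qquad\eta=\frac{8\delta^2}{81(1+\omega)}.$$

Since $t/(1+\eta t)$ increases with $t$,

$$\nu(\zeta')\le\frac{(1-\eta)\nu(\zeta)}{1+\eta\nu(\zeta)}\le\frac{\omega/16}{(1+\eta)(1+\eta\omega/16)}\le\frac{\omega/16}{1+\eta(1+\omega)/16}.$$

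The last denominator is $1+\delta^2/162$, which exceeds $1+\gamma$. □

We next convert a bound on $\nu$ into an error bound.

**Lemma 5** *Let $\zeta\in\mathbb D$ and $t=3|a|\nu(\zeta)$. Then $|\psi(\zeta)-r|\le4t^{1/(d-1)}$. If $t\le1$, then also $|p(\psi(\zeta))|\le24t$.*

**Proof:** Write $p(z)=(z-r)Q(z)$ with $Q(z)=\prod_{j=2}^d(z-r_j)$. Let $K_\rho$ be the image under $\psi$ of the closed disc of radius $\rho$, and let $L(\rho)=\max_{K_\rho}|z-r|$. By (5) and (7),

$$|Q|\le|a|\frac{1+\rho}{1-\rho}\quad\text{on }K_\rho.$$

On $K_\rho$, the distance $s=|z-r|$ takes every value in $[0,L(\rho)]$, and $|Q(z)|\ge\prod_j\big|s-|r_j-r|\big|$. By Chebyshev's theorem, a monic polynomial of degree $d-1$ has maximum modulus at least $2(L/4)^{d-1}$ on an interval of length $L$. Hence

$$2\big(L(\rho)/4\big)^{d-1}\le|a|\frac{1+\rho}{1-\rho}.$$

For $\rho=|\zeta|\ge1/2$, the right-hand side is at most $t$, and both claims follow.

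For $\rho=1/2$, we get $(L(1/2)/4)^{d-1}\le3|a|/2$. Since $|a|\le2^{d-1}$, this gives $L(1/2)\le12$, and so $|p|\le36|a|$ on $K_{1/2}$. If $|\zeta|\le1/2$, Schwarz's lemma now yields

$$\big(|\psi(\zeta)-r|/4\big)^{d-1}\le3|a||\zeta|\le t,\qquad|p(\psi(\zeta))|\le72|a||\zeta|\le24t.\qquad\square$$

### 2.3 Main result

**Proof of Theorem 1:** Suppose first that $r$ is simple, and take $x_0$ from Lemma 3. Put $W_n=w_n/a$ and $\omega_n=\delta|W_n|/2$. Each $W_n$ is a positive multiple of $b$, so $\operatorname{Re}W_n\ge\omega_n$. Moreover

$$\frac{\omega_0}{16}=\frac{25|b|}{4\delta}\ge\nu(\zeta_0),$$

so $x_0\in\mathcal V(\omega_0)$. If $x_n\in\mathcal V(\omega_n)$, we apply Lemma 4 $k$ times with $y=x_n$. All of $x_n^{(1)},\dots,x_n^{(k)}$ then lie in $\mathcal V(\omega_{n+1})\subseteq\mathcal V(\omega_n)$. By induction,

$$x_n=\psi(\zeta_n),\qquad\nu(\zeta_n)\le\frac{|W_n|}{32},\qquad|p'(x_n)+w_n|\ge\frac78|w_n|.\tag{13}$$

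Lemma 5, with $t\le|w_n|/10$, gives (i) and (ii).

Now let $r$ be multiple. Choose $p_l\to p$ in $\mathcal P_d$, with simple zeros $r_l\to r$. After passing to a subsequence, the same $x_0\in S_N$ serves for every $l$. We have $p'(x_0)\ne0$, so the last inequality of (13) keeps each denominator away from zero as $l\to\infty$. By induction on the steps, the iterates for $p$ are defined and are the limits of those for $p_l$. Thus (i) and (ii) pass to the limit.

It remains to prove (iii). By (11) and (13), $|p'(x_n)/a-1|\le|W_n|/8$. So $|W_n|\le8/9$ implies $|w_n|\le|p'(x_n)|$. The latter inequality in turn implies $|W_n|\le8/7$, and hence $|\zeta_n|\le1/29$.

Put $\kappa=|\psi'(0)|$ and $\Delta=\{|z-r|\le\kappa/20\}$. By (5), $x_n\in\Delta$, and every point of $\Delta$ is $\psi(\zeta)$ for some $|\zeta|\le1/17$. By (11), $|p'/a-1|\le1/4$ on $\Delta$. Schwarz's lemma improves this to $|p'(z)/a-1|\le5|z-r|/\kappa$.

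If $|z-r|\le|y-r|=\kappa e$ with $e\le1/20$, it follows that

$$\Big|z-\frac{p(z)}{p'(y)}-r\Big|\le\frac{5e+5e/2}{3/4}\,|z-r|=10e\,|z-r|.$$

So the numbers $e_i=|y_i-r|/\kappa$ satisfy $10e_0\le1/2$ and $10e_{i+1}\le(10e_i)^{k+1}$. Finally, $\psi(\mathbb D)$ contains the disc of radius $\kappa/4$ about $r$, and by (7) it contains no other zero of $p$. Hence $\kappa\le8$, and (iii) follows. □

In the next statement, orbits that meet a zero denominator are discarded.

**Corollary 6** *Let $0<\varepsilon\le1/4$.*

*(i) Given $p\in\mathcal P_d$, run (3) from each point of $S_N$ until $|w_n|\le(\varepsilon/4)^d$, and keep the final iterates with $|p(x_n)|\le\varepsilon^d$. Every zero is within $\varepsilon$ of a kept point, and every kept point is within $\varepsilon$ of a zero. Each orbit takes $O(\delta^{-2}d\log(1/(\delta\varepsilon)))$ iterations. This is $O(d\log(1/\varepsilon))$ for $N=4d$, and $O(d^3\log(d/\varepsilon))$ for $N=2d-1$.*

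*(ii) Let the zeros be independent and uniformly distributed in $\mathbb D$, and let $N=4d$. With probability at least $1-d\,2^{-d-1}$, process (3) followed by (2) approximates every zero within $\varepsilon$ in a total of $O(d^2+d\log\log(1/\varepsilon))$ iterations.*

**Proof:** Part (i) follows from Theorem 1(i)–(ii) and the bound $|w_0|\le200\,\delta^{-2}d\,(7/\delta)^{d-1}$. We also use that $|p(x)|\le\varepsilon^d$ forces a zero within $\varepsilon$ of $x$.

For (ii), we have $\mathbb E|z-r_j|^{-1}\le2$ for every $z$, so $\mathbb E|p'(r_i)|^{-1}\le2^{d-1}$. By Markov's inequality, $\min_i|p'(r_i)|\ge4^{-d}$ with the stated probability. Switch to (2) when $|w_n|\le\frac89\,4^{-d}$, which takes $O(d)$ iterations, and apply Theorem 1(iii). □

## 3 On the accessibility of all solutions

We now ask whether another process could use fewer starting points. Let $X,Y$ be Banach spaces, $\Omega\subseteq X$ a nonempty open convex set, and $\Lambda$ a nonempty metric space of parameters. Let $F:\Omega\times\Lambda\to Y$ have a Fréchet derivative $F'$ in its first variable. We assume:

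- **(C₁)** $F$ and $F'$ are continuous on $\Omega\times\Lambda$.
- **(C₂)** There is an integer $D\ge1$ such that, for every $\mu\in\Lambda$, the equation $F(x,\mu)=0$ has exactly $D$ solutions in $\Omega$, and $F'$ has a bounded inverse at each of them.

By the implicit function theorem, each solution continues locally to a branch $x^*(\mu)$. So $E=\{(x,\mu):F(x,\mu)=0\}$ is a $D$-sheeted covering of $\Lambda$.

Let $g$ be the least number of open sets covering $\Lambda$ on each of which the solutions can be numbered continuously from $1$ to $D$. This is the Schwarz genus [19] of the covering $\widehat E\to\Lambda$ whose fibre consists of all numberings of the solutions.

A *process with $N$ starting points* assigns $N$ sequences in $X$ to each $\mu$, by any rule. The sequences may use memory or higher derivatives, interact, or break down, and their initial points may depend on $\mu$. The process is *complete* if, for every $\mu$, every solution is the limit of one of the sequences. It is *stable* if, whenever the $j$-th sequence converges to a solution $x^*(\mu_0)$ at $\mu_0$, it converges to $x^*(\mu)$ for all $\mu$ near $\mu_0$. Processes that branch on tests need not be stable.

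**Theorem 7** *Assume (C₁)–(C₂). Every complete stable process has at least $D-1+g$ starting points. If $g$ is finite, there are $D-1+g$ continuous maps $\Lambda\to\Omega$ such that, for every $k$, process (2) started at their values is complete and stable.*

The second assertion is an existence statement and does not supply a formula for the maps. The proof needs two lemmas.

**Lemma 8** *Process (2) is stable if its starting points depend continuously on $\mu$. Process (3), started on $S_N$, is stable on the set $\mathcal P_d^*$ of polynomials in $\mathcal P_d$ with simple zeros.*

**Proof:** Suppose that an orbit converges to $x^*(\mu_0)$. Put $A_0=F'(x^*(\mu_0),\mu_0)$ and $\beta=\|A_0^{-1}\|$. There is $\rho>0$ such that, for all $\mu$ near $\mu_0$, the ball $B(x^*(\mu),\rho)$ lies in $\Omega$ and $\|F'(\cdot,\mu)-A_0\|\le1/(10\beta)$ on it.

If $\|A-A_0\|\le1/(5\beta)$, then $\|A^{-1}\|\le5\beta/4$. For $x$ in this ball it follows that

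$$\|x-A^{-1}F(x,\mu)-x^*(\mu)\|\le\tfrac12\|x-x^*(\mu)\|.$$

This applies to all further steps of (2) once some $x_n$ is in the ball. It applies to (3) if also $|w_n|<1/(10\beta)$. These conditions hold at $\mu_0$ for some $n$. They hold for nearby $\mu$ as well, because finitely many steps depend continuously on $\mu$. □

**Lemma 9** *(a) If the images of $N$ continuous sections $s_j:U_j\to E$, with $U_j\subseteq\Lambda$ open, cover $E$, then $N\ge D-1+g$.*

*(b) If $N=D-1+g$ is finite, there are continuous functions $\lambda_1,\dots,\lambda_N:E\to[0,1]$ with sum $1$, each of which is positive at no more than one point of each fibre.*

**Proof:** (a) Choose continuous functions $\theta_j\ge0$ on $\Lambda$ that are positive exactly on $U_j$. For $J\subseteq\{1,\dots,N\}$, let $V_J$ consist of the $\mu\in\bigcap_{j\in J}U_j$ such that

- the points $s_j(\mu)$, $j\in J$, fill the fibre over $\mu$, and
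- $\theta_j(\mu)>\theta_l(\mu)$ whenever $j\in J$ and $l\notin J$.

The set where two sections of a covering agree is open and closed in their common domain. Hence $V_J$ is open. On $V_J$ we can number the solutions continuously, in the order of their first appearance among the $s_j$, $j\in J$.

Distinct sets $J$ of the same cardinality give disjoint sets $V_J$. Each $\mu$ lies in $V_J$ for $J=\{j:\mu\in U_j\}$, and this $J$ has at least $D$ elements. Thus the sets $\bigcup_{|J|=i}V_J$, $D\le i\le N$, show that $g\le N-D+1$.

(b) Let $Z$ be the space of $D$-tuples of probability vectors in $\mathbb R^N$ with pairwise disjoint supports. The symmetric group $\mathfrak S_D$ acts on $Z$ by permuting the vectors. Bárány, Shlosman and Szűcs [3] proved that $Z$ is $(N-D-1)$-connected, that is, $(g-2)$-connected.

The join $\mathcal J$ of $g$ copies of $\mathfrak S_D$ is a free $\mathfrak S_D$-complex of dimension $g-1$. Extending over one orbit of cells at a time gives an equivariant map $\mathcal J\to Z$.

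Take $g$ open sets covering $\Lambda$, with continuous numberings $\mathfrak n_i$, and a subordinate partition of unity $(t_i)$. Send a numbering $\mathfrak n$ of the fibre over $\mu$ to $\sum_it_i(\mu)\,(\mathfrak n\circ\mathfrak n_i^{-1})\in\mathcal J$. Composing, we obtain a continuous equivariant map $\Phi:\widehat E\to Z$.

For $e\in E$, choose any numbering $\mathfrak n$ of its fibre, and let $(\lambda_1(e),\dots,\lambda_N(e))$ be the vector in position $\mathfrak n(e)$ of $\Phi(\mathfrak n)$. By equivariance, this does not depend on $\mathfrak n$. These functions have the required properties. □

**Proof of Theorem 7:** In a stable process, the parameters for which the $j$-th sequence converges to a solution form an open set, and the limit is a continuous section on it. If the process is complete, these sections cover $E$, so Lemma 9(a) applies.

Conversely, take the functions of Lemma 9(b) and fix $\bar x\in\Omega$. Define

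$$z_j(\mu)=\bar x+\sum_{x:\,F(x,\mu)=0}\min\{1,N\lambda_j(x,\mu)\}\,(x-\bar x).$$

Each $z_j$ is continuous. At most one term of the sum is nonzero, so $z_j(\mu)\in\Omega$ by convexity. Every solution has $\lambda_j\ge1/N$ for some $j$, and then it equals $z_j(\mu)$. So (2), started at these points, is complete. It is stable by Lemma 8. □

### A particular case

Let $\mathcal C_d$ be the space of ordered $d$-tuples of distinct complex numbers. Let $g_d$ be the genus of the covering $\mathcal C_d\to\mathcal C_d/\mathfrak S_d$. We use the following published results.

- For every prime $\ell$, we have $d+1-s_\ell(d)\le g_d\le d$, where $s_\ell(d)$ is the sum of the digits of $d$ in base $\ell$ (Vassiliev [22]).
- $g_6=5$ (De Concini, Procesi and Salvetti [7]).
- $g_d<d$ if $d$ is neither a prime power nor twice a prime power (Arone [2]).
- If $d$ is a prime power, every continuous $\mathfrak S_d$-equivariant map $\mathcal C_d\to\mathbb R^d$ takes a value whose coordinates are all equal (see [5]).

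**Theorem 10** *Let $N_d$ be the least number of starting points of a complete stable process on $\mathcal P_d^*$.*

*(i) We have $N_d=d-1+g_d$, and so*

$$2d-\log_2(d+1)\le N_d\le2d-1.$$

*If $d$ is a prime power, then $N_d=2d-1$, and (3) on $S_{2d-1}$ attains this minimum. On the other hand, $N_6=10$, and $N_d\le2d-2$ if $d$ is neither a prime power nor twice one.*

*(ii) Let $y_1,\dots,y_N$ be continuous complex functions on open subsets of $\mathcal P_d^*$. If every zero of every $p\in\mathcal P_d^*$ is at distance less than $1/(d-1)$ from some $y_j(p)$, then $N\ge N_d$.*

*(iii) Let $d$ be a prime power and $1\le q\le d$. The least number of starting points with which a stable process finds at least $q$ distinct zeros of every $p\in\mathcal P_d^*$ is $d+q-1$.*

**Proof:** Let $u(z)=z/|z|$. Define an equivariant map on $\mathcal C_d$ by

$$z_i^\sharp=\frac1{d-1}\sum_{j\ne i}u(z_i-z_j).\tag{14}$$

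Clearly $|z_i^\sharp|\le1$. Since $u$ is the gradient of a convex function, for distinct $i,j,l$ we have

$$\operatorname{Re}\Big[\big(u(z_i-z_j)-u(z_l-z_j)\big)\,\overline{u(z_i-z_l)}\Big]\ge0.$$

The two remaining terms of $(d-1)(z_i^\sharp-z_l^\sharp)$ add up to $2u(z_i-z_l)$. Hence $|z_i^\sharp-z_l^\sharp|\ge2/(d-1)$.

Let $\mathcal P_d^\sharp\subseteq\mathcal P_d^*$ consist of the polynomials whose zeros are at least $2/(d-1)$ apart. Continuous numberings pull back under inclusions and under (14). So both $\mathcal P_d^\sharp$ and $\mathcal P_d^*$ have genus $g_d$.

Part (i) now follows from Theorems 1 and 7, Lemma 8, the quoted results, and the bound $s_2(d)\le\log_2(d+1)$.

For (ii), restrict to $\mathcal P_d^\sharp$. At most one zero of $p$ is at distance less than $1/(d-1)$ from $y_j(p)$. This zero defines a continuous section on an open set, and Lemma 9(a) applies.

For (iii), deleting $d-q$ points of $S_{2d-1}$ loses at most $d-q$ zeros. So $d+q-1$ points suffice.

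Suppose that a stable process succeeds with fewer. After deleting at most $q-1$ sequences, we have at most $d-1$ sequences, and they always find at least one zero. Let $s_j:U_j\to E$ be their limits, and take $\theta_j$ as in Lemma 9(a). Give each zero of $p$ the weight $\sum\theta_j(p)$, summed over the sequences converging to it. These weights are continuous. For every $p$, one of them is positive and another is zero. Composing with (14) gives an equivariant map $\mathcal C_d\to\mathbb R^d$ whose coordinates are never all equal, a contradiction. □

## 4 On the numerical resolution of a class of conservative problems

Consider the problem

$$x''(t)+\phi(x(t))=f(t),\qquad x(0)=A,\quad x(1)=B.$$

Here $A$, $B$ and the polynomial $\phi$, of degree $m\ge2$, are fixed. The complex forcing term $f$ is the parameter.

### 4.1 The finite difference scheme

Take $M\ge1$ interior nodes, and put $h=1/(M+1)$ and $\mu_j=h^2f(jh)$. Central differences give

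$$G_j(u):=u_{j-1}-2u_j+u_{j+1}+h^2\phi(u_j)=\mu_j,\qquad1\le j\le M,\tag{15}$$

with $u_0=A$ and $u_{M+1}=B$. The leading form of $G_j$ is $cu_j^m$, with $c\ne0$. So $G:\mathbb C^M\to\mathbb C^M$ is a finite polynomial map. By Bézout's theorem, (15) has $m^M$ complex solutions, counted with multiplicity.

Let $\Lambda$ be the set of $\mu\in\mathbb C^M$ for which all solutions are nondegenerate. Then $F(u,\mu)=G(u)-\mu$ satisfies (C₁)–(C₂) with $D=m^M$.

### 4.2 The number of starting points

**Theorem 11** *The least number of starting points with which a stable process finds all complex solutions of (15), for every $\mu\in\Lambda$, is $m^M+M$. For every $k$, it is attained by (2) with starting points that depend continuously on $\mu$.*

**Proof:** By Theorem 7, it suffices to show that $g=M+1$.

The polynomial $\det G'$ is nonconstant. The complement of $\Lambda$ is the image of its zero set under a finite map, and hence is an algebraic hypersurface. So $\Lambda$ is a smooth affine variety of complex dimension $M$. By the Andreotti–Frankel theorem [15, §7], it has the homotopy type of a CW complex of dimension at most $M$. The genus of a covering of such a space is at most $M+1$ [19].

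For the lower bound, let $\mathbb T=\{v\in\mathbb C^M:|v_1|=\dots=|v_M|=1\}$. Substitute $\mu=c\rho^mv$, with $v\in\mathbb T$, and $u=\rho y$. Then (15) becomes $y_j^m+P_j(y)=v_j$, where the polynomials $P_j$ have degree less than $m$ and coefficients $O(1/\rho)$.

For large $\rho$, the implicit function theorem gives one nondegenerate solution near each solution of the system $y_j^m=v_j$, uniformly in $v$. These are all $m^M$ solutions. Thus $c\rho^m\mathbb T\subseteq\Lambda$, and over this torus the covering is isomorphic to

$$\Pi:\mathbb T\to\mathbb T,\qquad\Pi(y)=(y_1^m,\dots,y_M^m).$$

Let $\ell$ be a prime dividing $m$, and let $\alpha_1,\dots,\alpha_M$ be the standard generators of $H^1(\mathbb T;\mathbb Z/\ell)$. We have $\Pi^*\alpha_j=m\alpha_j=0$. So $\alpha_j$ vanishes on every open set over which $\Pi$ has a section. If $M$ such sets covered $\mathbb T$, the cup product $\alpha_1\cdots\alpha_M$ would vanish. But it generates $H^M(\mathbb T;\mathbb Z/\ell)$. Hence $g\ge M+1$. □

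Theorem 1 gives an explicit process with fewer than twice this number of points. Set $u_1=z$ and solve (15) successively for $u_2,\dots,u_{M+1}$. Then $u_{M+1}(z)-B$ is a polynomial of degree $m^M$ whose zeros correspond to the solutions of (15). The recurrence evaluates this polynomial and its derivative in $O(mM)$ operations, without forming its coefficients.

At a component of largest modulus, every solution satisfies

$$h^2|\phi(u_j)|\le4|u_j|+|A|+|B|+\|\mu\|_\infty.$$

This bounds the zeros uniformly for $\mu$ in any given bounded set. Process (3) is unchanged when $p$ is multiplied by a nonzero constant. After rescaling $z$, it therefore finds all solutions from the same $2m^M-1$ points for every $\mu$ in that set, degenerate values included.

## 5 Conclusion

A decreasing shift with fixed argument lets the $k$-step Newton method reach every zero of every polynomial in $\mathcal P_d$ from $2d-1$ fixed points. No stable process uses fewer when $d$ is a prime power, and none uses fewer than $2d-\log_2(d+1)$ in any degree. Under (C₁)–(C₂), the least number of starting points is $D-1+g$, whatever the order of the method or the information it uses.

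The constants in (4) have not been optimized. We do not know whether exactly $2d-1$ points are compatible with $O(d\log(1/\varepsilon))$ iterations per point for a process like (3). Nor do we have an explicit iteration attaining $N_d$ when $N_d<2d-1$, the first case being $d=6$.
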